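# Large Exchangeable Populations Make Static Output Feedback Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially exchangeable linear quadratic regulator, agents that observe their states lose nothing by sharing one gain per subpopulation. We ask what happens when they observe only outputs. A shared gain must then solve a static output feedback problem, which is NP-hard and may be infeasible. We show that the problem changes character when identical agents may use different gains. Let $d$ be the sum of the state dimensions of the agent types. For almost every partially exchangeable system, other than a single subpopulation of single-input single-output agents, a real static gain assigns all closed-loop poles once each subpopulation has $8d$ agents. For all controllable and observable agents without dynamic coupling, $d^2+2d$ agents of each type make the assignable characteristic polynomials an affine space. We determine when this space is everything, and we show that stabilizability of a large population is a convex condition given by finitely many conservation laws.

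**Keywords:** Linear Quadratic Regulator, Partial Exchangeability, Parameter Sharing, Static Output Feedback, Pole Placement

## 1 Introduction

Multi-agent control is usually kept tractable by letting agents of the same kind use the same policy. For the linear quadratic regulator (LQR) with partially exchangeable agents, this is exactly optimal (Arabneydi and Mahajan, 2016). The problem splits into one small system for each subpopulation and one for the mean fields. Luo et al. (2019) show that a natural actor-critic method, started from stable static gains, learns the optimal gain of each small system.

These results assume that states are observed. If agents measure only outputs and the policy remains a static gain, each small system poses a static output feedback problem, which may have no stable solution. Every shared policy then has infinite cost. However, a symmetric nonconvex problem can have solutions that are not symmetric. This raises the question we study: what can a static policy achieve in a large exchangeable population once it gives up sharing?

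We prove three results. First, for almost every system outside one scalar case, it can assign every closed-loop pole, with subpopulations of size linear in the agents' dimension (Theorem 1). Second, for every choice of controllable and observable agents without dynamic coupling, the assignable polynomials of a large population form an affine space (Theorem 2). Third, we give a necessary and sufficient convex condition for some population with given proportions to be stabilizable (Theorem 3). The gain is found by solving linear equations. Some agents act as a dynamic compensator for the others, although they need to be stabilized themselves.

Our results concern feasibility. The gains use more communication than mean-field sharing provides, and we do not bound their size or their cost.

### 1.1 Related Work

The closest work is that of Hara et al. (2009). For identical agents with a scalar transfer function, they reduce cooperative stabilization to stabilization by one complex gain. They also exhibit an agent that can be stabilized in groups of even size but not alone, so the observation that cooperation can help is theirs. Valcher and Misra (2012) give partial results for non-identical scalar agents. We allow any number of types, inputs and outputs, as well as mean-field coupling. Identical scalar agents turn out to be the only case in which generic pole placement fails.

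For a single plant with $k$ inputs, $p$ outputs and $d$ states, generic real pole placement holds if $k+p>d$ (Kimura, 1975), and more generally if $kp>d$ (Wang, 1992). A large population satisfies Wang's inequality, but it is far from generic. For identical scalar agents the inequality holds and the conclusion is false. Our construction is related in spirit to Wang's linearization at a degenerate compensator, and to the representation of determinants by layered networks (Valiant, 1979). For individual plants, pole placement is NP-hard (Fu, 2004), and so is stabilization (Löfberg, 2026; see also Ahmadi et al., 2026).

We view a transfer function as a curve, following Martin and Hermann (1978). Our conservation laws are Abel's theorem for this possibly singular curve, and the group in their proof is its generalized Jacobian (Serre, 1988).

### 1.2 Notation

We write $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$, with local coordinate $1/z$ at $\infty$, and $\mathbb D$ for the open unit disc. A *divisor* is a finite multiset in $\hat{\mathbb C}$. A rational function is *constant on* a divisor if one of its fibers, counted with multiplicity, contains that divisor. For a finite set $D$, we let $\mathcal L(D)$ be the space of rational functions with at most simple poles in $D$ and no other poles. A property is *generic* if it holds on a nonempty Zariski-open set of parameters. It then holds for almost all real parameters.

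## 2 Background

### 2.1 Partial Exchangeability with Outputs

There are subpopulations $\mathcal N^1,\dots,\mathcal N^L$. As in Luo et al. (2019, Lemma 1), agent $i\in\mathcal N^l$ follows
$$x^i_{t+1}=A_lx^i_t+B_lu^i_t+\breve A_l\bar{\mathbf x}_t+\breve B_l\bar{\mathbf u}_t+w^i_t,$$
where $\bar{\mathbf x}_t$ and $\bar{\mathbf u}_t$ stack the subpopulation means. We add the output $y^i_t=C_lx^i_t$. The state, input and output have dimensions $d_l,k_l,p_l\ge1$, and $d=\sum_ld_l$.

A policy is $\mathbf u_t=-K\mathbf y_t$, with an arbitrary real matrix $K$. We denote its closed-loop characteristic polynomial by $P_K$. With positive definite noise covariance and cost matrices, the average cost is finite exactly when all roots of $P_K$ lie in $\mathbb D$.

In each subpopulation, change coordinates across agents by an invertible matrix whose first row takes the mean and whose other rows sum to zero. The system becomes
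$$\bar{\mathcal S}\oplus\mathcal S^{\mathbf n},\qquad \mathcal S^{\mathbf n}=\mathcal S_1^{\oplus n_1}\oplus\dots\oplus\mathcal S_L^{\oplus n_L},\qquad n_l=|\mathcal N^l|-1. \tag{1}$$
Here $\mathcal S_l=(A_l,B_l,C_l)$. The mean-field system $\bar{\mathcal S}$ has matrices
$$\bar A=\operatorname{diag}(A_l)+\operatorname{rows}(\breve A_l),\quad \bar B=\operatorname{diag}(B_l)+\operatorname{rows}(\breve B_l),\quad \bar C=\operatorname{diag}(C_l).$$
We treat $\bar A$ and $\bar B$ as free parameters. The change of coordinates preserves the set of assignable polynomials.

A *shared* policy applies one gain to $\bar{\mathcal S}$ and one gain $K_l$ to each copy of $\mathcal S_l$. If the agents interact only through the cost, the whole system is $\mathcal S^{\mathbf n}$ with $n_l=|\mathcal N^l|$.

### 2.2 Primitive and Separating Agents

**Assumption 1.** Each $\mathcal S_l$ is controllable and observable.

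Let $\chi_l=\det(zI-A_l)$, $G_l=C_l(zI-A_l)^{-1}B_l$ and $G=\operatorname{diag}(G_1,\dots,G_L)$. Let $\mathcal P(\mathbf n)$ be the set of closed-loop polynomials of $\mathcal S^{\mathbf n}$. Writing $G^{\mathbf n}$ for the block diagonal transfer matrix of $\mathcal S^{\mathbf n}$, these are
$$P_K=\chi^{\mathbf n}\det(I+KG^{\mathbf n}),\qquad \chi^{\mathbf n}=\prod_l\chi_l^{n_l}. \tag{2}$$
A *local feedback* replaces each $A_l$ by $A_l-B_lK_lC_l$. It leaves $\mathcal P(\mathbf n)$ unchanged.

**Definition 1.** The agents are *primitive* if the entries of $G$ generate the field $\mathbb C(z)$. They are *separating* if $G$ takes distinct values at distinct points of $\hat{\mathbb C}$ and its derivative vanishes nowhere. At a pole, these conditions are tested after a local feedback that moves the poles away from the points concerned.

The choice of feedback is immaterial, because $G\mapsto(I+GK)^{-1}G$ is invertible where it is defined. For example, $G=(1,z,z^{d-1})^\top/\chi$ is separating for every monic $\chi$ of degree $d\ge2$.

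The next lemma reduces all questions about $\mathcal P(\mathbf n)$ to primitive agents. It also shows that separating agents are primitive.

**Lemma 1.** Under Assumption 1, there are primitive controllable and observable agents $\hat{\mathcal S}_l$, of dimensions $\hat d_l\le d_l$, and a real rational function $\varphi=\varphi_1/\varphi_0$, such that $G_l=\hat G_l\circ\varphi$. Here $\varphi_1$ is monic, coprime to $\varphi_0$, and of larger degree. For all $\mathbf n$ and $K$,
$$P_K=\varphi_0^{\deg\hat P_K}\,\hat P_K(\varphi).$$

Thus $K$ stabilizes $\mathcal S^{\mathbf n}$ if and only if the roots of $\hat P_K$ lie in
$$\Omega_\varphi=\{\zeta\in\mathbb C:\varphi^{-1}(\zeta)\subset\mathbb D\}.$$
This set is open and invariant under conjugation.

## 3 Single-Loop Policies

We introduce a family of policies on which $P_K$ depends linearly on the parameters.

### 3.1 Channels

**Definition 2.** A *unit* is a direct sum $(A,B,C)$ of some of the summands in (1). A *channel* of the unit is a function
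$$\eta(z)=\mathbf c^\top C(zI-A+BKC)^{-1}B\mathbf b,$$
with $K,\mathbf b,\mathbf c$ real, whose degree equals the state dimension of the unit. Its monic denominator is then $\det(zI-A+BKC)$.

If $(A,B,C)$ is controllable and observable, then $(A-BKC,B\mathbf b,\mathbf c^\top C)$ is controllable and observable for some $K,\mathbf b,\mathbf c$ (Brasch and Pearson, 1970). Hence generic parameters give a channel.

Replacing $K$ by $K+t\mathbf b\mathbf c^\top$ gives the channel $\eta/(1+t\eta)$, which we call a *shift* of $\eta$. A shift multiplies the denominator by $1+t\eta$, and its poles form the fiber $\eta^{-1}(-1/t)$. For all but finitely many $t$, these poles are simple and avoid any given finite set.

We call $(g,h)$ a *generating pair* if $\mathbb C(g,h)=\mathbb C(z)$. The map $(g,h)$ is then injective outside a finite set, so $h$ is injective on all but finitely many fibers of $g$.

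### 3.2 Pole Placement Algorithm

Partition the system into units, give each unit a channel, and let $\Pi$ be the product of the denominators. Let $\sigma$ be a scalar signal. The units have four roles.

1. There are $r$ *leaders*, with channels $\eta_1,\dots,\eta_r$. For fixed real numbers $\omega_{ij}$, put
$$\gamma_0=1,\qquad \gamma_i=\eta_i\sum_{j<i}\omega_{ij}\gamma_j. \tag{3}$$
Leader $i$ receives $\sum_{j<i}\omega_{ij}\gamma_j\sigma$ and outputs $\gamma_i\sigma$.
2. There are *blocks* numbered $0,\dots,r$. The units of block $i$ have channels $g_{ij}$ and receive $\gamma_i\sigma$.
3. *Followers*, with channels $\xi_j$, receive $\sigma$.
4. There are $v$ *collectors*, with channels $h_1,\dots,h_v$. Let $\Phi$ list the functions $\gamma_i$, $\gamma_ig_{ij}$ and $\xi_j$. Collector $m$ receives $\sum_{\phi\in\Phi}X_{m\phi}\phi\sigma$.

Let $\sigma'$ be the sum of the collectors' outputs and $\sum_{\phi\ne1}X_{0\phi}\phi\sigma$. It is a linear combination of measured outputs, so setting $\sigma=-\sigma'$ defines a static policy $K$.

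Before the loop is closed, the network is acyclic, so its characteristic polynomial is $\Pi$. With $h_0=1$ and $X_{01}=1$, the matrix determinant lemma gives
$$P_K=\Pi\cdot\sum_{m=0}^v\sum_{\phi\in\Phi}X_{m\phi}\,h_m\phi. \tag{4}$$

**Algorithm 1 (Single-loop pole placement).**

- *Input:* a real monic polynomial $P$, and units with channels as chosen in §4.4.
- *Shift step:* shift each channel by its own small generic amount.
- *Linear step:* solve (4) for $X$, with $P_K=P$.
- *Output:* the resulting gain, written in the original coordinates.

## 4 Main Results

### 4.1 Arbitrary Pole Placement

**Theorem 1.** Suppose $\sum_lk_lp_l\ge2$. For Lebesgue-almost every $((A_l,B_l,C_l)_l,\bar A,\bar B)$, the following holds. If $|\mathcal N^l|\ge8d$ for all $l$, then every real monic polynomial of degree $\sum_l|\mathcal N^l|d_l$ equals $P_K$ for some real $K$.

Neither hypothesis can be dropped. If $\sum_lk_lp_l=1$ and there are $n$ agents, then $P_K$ divided by the open-loop polynomial has the form $F_0(G)+\bar GF_1(G)$. Here $\bar G$ is the transfer function of $\bar{\mathcal S}$, and $\deg F_i<n$. This space has dimension at most $2n$, so arbitrary pole placement fails for every $n$ when $d\ge2$.

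In general, if each subpopulation has $n$ agents, then $K$ has $kpn^2$ entries, where $k=\sum_lk_l$ and $p=\sum_lp_l$. Assigning $nd$ coefficients requires $n\ge d/(kp)$. The order of the bound $8d$ is therefore optimal for fixed $k$ and $p$.

### 4.2 The Assignable Polynomials

The next theorem has no genericity assumption.

**Theorem 2.** Let Assumption 1 hold, and let $n_l\ge d^2+2d$ for all $l$.

(a) The set $\mathcal P(\mathbf n)$ is an affine space. For primitive agents, its codimension among monic polynomials is independent of $\mathbf n$ and at most $2(d-1)^2$.

(b) It contains all real monic polynomials of degree $\sum_ln_ld_l$ if and only if the agents are separating. The condition is necessary for populations of every size.

(c) If the agents are separating, then $\bar{\mathcal S}\oplus\mathcal S^{\mathbf n}$ admits arbitrary pole placement for every controllable and observable $\bar{\mathcal S}$.

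The equations of the affine space are given in (6). For separating agents and subpopulations of equal size, we may split the copies into groups with $d^2+2d$ of each type, and add $\bar{\mathcal S}$ and the remainder to one group. Only two gains of bounded dimensions are then computed, whatever the number of agents.

### 4.3 Stabilizability

If $G(s)=G(s')$, then by (2) no policy can change $P_K(s)/P_K(s')$. The sum of $\log|(\lambda-s)/(\lambda-s')|$ over the closed-loop poles $\lambda$ is therefore conserved. For large primitive populations, laws of this kind are the only obstruction to stabilization.

**Theorem 3.** Let Assumption 1 hold, and let the agents be primitive. There are a finite set $S$, a harmonic map $\Lambda:\mathbb C\setminus S\to\mathbb R^m$ with $m\le4d^2$, and vectors $c_l\in\mathbb R^m$ such that
$$\sum_{P_K(\lambda)=0}\Lambda(\lambda)=\sum_ln_lc_l \tag{5}$$
for every $\mathbf n$ and every $P_K\in\mathcal P(\mathbf n)$ without roots in $S$.

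Moreover, let $\Omega\subset\mathbb C$ be open and invariant under conjugation, and let $\alpha_1,\dots,\alpha_L$ be positive integers. The following are equivalent.

(i) For some $N\ge1$, a real gain places all poles of $\mathcal S^{N\alpha}$ in $\Omega$.

(ii) For all large $N$, a real gain places all poles of $\mathcal S^{2N\alpha}$ in $\Omega$.

(iii) The point $c(\alpha)=\sum_l\alpha_lc_l\big/\sum_l\alpha_ld_l$ lies in the convex hull of $\Lambda(\Omega\setminus S)$.

Applied to the agents of Lemma 1 with $\Omega=\Omega_\varphi$, this characterizes stabilizability for all agents satisfying Assumption 1. For identical scalar agents, $\varphi$ is a multiple of $1/G$ and $m=0$. The criterion becomes $\Omega_\varphi\ne\emptyset$, which is the complex-gain condition of Hara et al. (2009).

### 4.4 Proof of Theorems 1 and 2

We first describe the functions produced by one block and the collectors. We then add leaders and followers, and finally choose the channels. The supporting results are proved in §5.

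For a divisor $E$ with support $S$ and multiplicities $e_s$, let
$$\mathcal J=\prod_{s\in S}\mathbb C[\epsilon]/(\epsilon^{e_s}).$$
The *jet* $[f]\in\mathcal J$ of a function without poles in $S$ lists its truncated Taylor expansions. Since $\mathcal J$ is finite-dimensional, a subalgebra contains the inverse of each of its elements that is invertible in $\mathcal J$. All subalgebras contain $1$.

**Lemma 2.** Let $(g,h)$ be a generating pair of channels, of degrees $a$ and $b$. There is a divisor $E$ of degree $e=2(a-1)(b-1)$, invariant under conjugation and unchanged by shifts of $g$ and $h$, with the following property.

Suppose $g$ and $h$ have no poles in $S$, and let $H_0\subset\mathcal J$ be the algebra generated by $[g]$ and $[h]$. Let $g_1,\dots,g_{b-1}$ and $h_1,\dots,h_v$ be shifts of $g$ and $h$ whose poles are simple, distinct and outside $S$. Let $D$ be the set of these poles, and put $g_0=h_0=1$. Then
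$$\operatorname{span}\{g_jh_m\}=\{f\in\mathcal L(D):[f]\in H_0\}.$$

**Proposition 1.** Let $g,h,E,H_0$ be as in Lemma 2. Partition a system as in §3.2, with $b-1$ units carrying $g$ in each block and $v\ge2d$ collectors carrying $h$. Assume the following.

1. The leaders, the followers and $g$ have degree at most $d$, and no channel has a pole in $S$.
2. Each follower forms a generating pair with $h$.
3. The $\gamma_i$ are nonzero, and $H=\sum_{i=0}^r[\gamma_i]H_0$ is a subalgebra of $\mathcal J$ containing the jets of all the channels.

Then every real monic $P$ with $\deg P=\deg\Pi$ and $[P/\Pi]\in H$ is a closed-loop polynomial.

Write $\mathcal S_0=\mathcal S_1\oplus\dots\oplus\mathcal S_L$, whose transfer matrix is $G$.

**Lemma 3.** Let the agents be primitive and satisfy Assumption 1. For any nonconstant rational function $\xi$, a generic channel $h$ of $\mathcal S_0$ makes $(\xi,h)$ a generating pair.

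**Lemma 4.** In the setting of Lemma 2, let Assumption 1 hold and suppose that no $\chi_l$ has a root in $S$. Let $H$ be the algebra generated by the jets of the entries of $G$, and suppose that $g$ and $h$ are channels of units built from the $\mathcal S_l$.

(a) Every channel of such a unit without poles in $S$ has its jet in $H$. The ratio of its denominator to the unit's open-loop polynomial has a jet that is invertible in $H$.

(b) There are channels $\eta_1,\dots,\eta_{a-1}$ of $\mathcal S_0$ without poles in $S$, and real $\omega_{ij}$, such that the functions (3) are nonzero and $H=\sum_{i=0}^{a-1}[\gamma_i]H_0$.

**Lemma 5.** The following hold for almost all agents.

(a) If $L\ge2$, there are channels $\xi_l$ of $\mathcal S_l$ such that $(\xi_l,\xi_2)$ is a generating pair for each $l\ne2$. Put $(g,h)=(\xi_1,\xi_2)$.

(b) If $L=1$, $k_1p_1\ge2$ and $d\ge2$, there is a generating pair $(g,h)$ in which $g$ is a channel of $\mathcal S_1$ and $h$ is a channel of $\mathcal S_1^{\oplus2}$.

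In both cases the choice can be made so that $g$ and $h$ are not both constant on any divisor of degree three.

**Proof of Theorem 2.** Suppose first that the agents are primitive. Choose a channel $\xi_l$ of each $\mathcal S_l$. By Lemma 3, choose a channel $h$ of $\mathcal S_0$ that forms a generating pair with each of them. Put $g=\xi_1$, so that $a=d_1$ and $b=d$, and let $E$ be given by Lemma 2. After shifts and a local feedback, these channels have no poles in $S$ and the $\chi_l$ have no roots in $S$.

Let $H$ be as in Lemma 4. We claim that
$$\mathcal P(\mathbf n)=\{P\text{ real and monic}:\ \deg P=\deg\chi^{\mathbf n},\ [P/\chi^{\mathbf n}]\in H\}. \tag{6}$$
The inclusion $\subset$ holds for every $\mathbf n$, because the determinant in (2) is a polynomial in the entries of $G$.

For the converse, use the $a-1$ leaders of Lemma 4, together with $a$ blocks and $2d$ collectors. This takes at most
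$$(a-1)+a(d-1)+2d<d^2+2d$$
copies of each type. Make each remaining copy of $\mathcal S_l$ a follower with channel $\xi_l$. By Lemma 4, Proposition 1 applies and $[\Pi/\chi^{\mathbf n}]$ is invertible in $H$. This proves (6).

Since $\deg\chi^{\mathbf n}\ge e$, Hermite interpolation shows that $P\mapsto[P/\chi^{\mathbf n}]$ maps the polynomials of degree at most $\deg\chi^{\mathbf n}$ onto $\mathcal J$. The preimage of $H$ contains $\chi^{\mathbf n}$ and is closed under conjugation of coefficients. So (6) is an affine space of codimension $\dim\mathcal J/H\le e$. Together with Lemma 1, this proves (a).

If the agents are separating, some linear combination of entries of $G$ is injective on $S$ and has nonzero derivative there. Its powers span $\mathcal J$, so $H=\mathcal J$. This proves sufficiency in (b). For (c), include a channel of $\bar{\mathcal S}$ when choosing $h$, shift its poles off $S$, and use it as one more follower.

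Finally, suppose the agents are not separating. After a local feedback, all functions $f=P_K/\chi^{\mathbf n}$ satisfy a fixed relation $f(s)=f(s')$ with $s\ne s'$, or $f'(s)=0$. If every real monic polynomial were assignable, the relation would hold, by linearity, for every complex numerator of degree at most $\deg\chi^{\mathbf n}$. But it fails for $f=1/(z-\lambda)$, where $\lambda$ is a root of $\chi^{\mathbf n}$. ∎

**Proof of Theorem 1.** If $d=1$, the agents are almost surely separating, and Theorem 2(c) applies. Otherwise, fix agents as in Lemma 5. Take $E$ from Lemma 2, and shift the channels so that they have no poles in $S$.

The mean-field system is the only leader. Let $\eta$ be the $(1,1)$ entry of its transfer matrix. We may assume that the first row of $\bar C$ is nonzero. For generic $(\bar A,\bar B)$, the function $\eta$ has degree $d$, has no pole in $S$, is injective on $S$, and has nonzero derivative on $S$. Indeed, each condition is Zariski-open. The first holds for a companion realization, and the last three hold when $\bar A=\lambda I$ and $\eta=1/(z-\lambda)$ with $\lambda\notin S$.

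A maximal ideal $\mathfrak m$ of $H_0$ is generated by $[g]-g(s)$ and $[h]-h(s)$ for some $s\in S$. Hence $\mathcal J/\mathfrak m\mathcal J$ is the algebra of jets along a divisor on which both $g$ and $h$ are constant. By Lemma 5 this divisor has degree at most two, so $1$ and $\eta$ span the quotient. Nakayama's lemma gives
$$\mathcal J=H_0+[\eta]H_0.$$

It remains to assign roles. If $L\ge2$, the two blocks use $2(d_2-1)$ copies of $\mathcal S_1$. All copies of $\mathcal S_2$ are collectors, and the remaining copies are followers with channels $\xi_l$.

If $L=1$, the two blocks use $2(2d-1)$ copies, and $2d$ collectors use $4d$ more. The total is $8d-2\le n_1$. The remaining copies are followers with channel $g$.

In both cases Proposition 1 applies with $H=\mathcal J$. For each population size the conclusion is a semialgebraic condition on the parameters, so Fubini's theorem completes the proof. ∎

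## 5 Technical Proofs

### 5.1 Proof of Lemma 1

By Lüroth's theorem, the entries of $G$ generate a field $\mathbb R(\varphi)$ over $\mathbb R$. After a real Möbius transformation we may assume $\varphi(\infty)=\infty$, which gives the stated form. Write $G_l=\hat G_l\circ\varphi$. Then $\hat G_l(\infty)=0$, and the entries of the $\hat G_l$ generate the full field. Let $\hat{\mathcal S}_l$ be a minimal realization of $\hat G_l$.

The closed-loop polynomials $\chi_{l,K}$ of one copy of $\mathcal S_l$ have no common root, as the shifts of a channel show. The same holds for the $\hat\chi_{l,K}$, and hence for the monic polynomials $\varphi_0^{\hat d_l}\hat\chi_{l,K}(\varphi)$. In the first and last of these families, the ratio to the member with $K=0$ is $\det(I+KG_l)$. Both members with $K=0$ therefore equal the monic least common denominator of these ratios. Thus $\chi_l=\varphi_0^{\hat d_l}\hat\chi_l(\varphi)$, and (2) gives the claim. ∎

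### 5.2 Proof of Lemma 2

We use the following classical fact (Serre, 1988, Chapter IV). Let $Y$ be an integral projective curve on a smooth surface. Its conductor is a divisor $E$ on the normalization, supported exactly over the singular points. Its degree is twice the difference between the arithmetic and geometric genera. Every rational function that vanishes along $E$ belongs to the local rings of $Y$ at the singular points.

Let $Y$ be the image of $(g,h)$ in $\mathbb P^1\times\mathbb P^1$. Its normalization is $\hat{\mathbb C}$, and its equation has bidegree $(b,a)$. Its arithmetic genus is $(a-1)(b-1)$, so its conductor $E$ has degree $e$. The curve is real, and shifts change it by automorphisms of the surface. This gives both invariance properties.

The semilocal ring of $Y$ at its singular points is a localization of $\mathbb C[g,h]$, so its image in $\mathcal J$ is $H_0$. It contains all functions with zero jet. Therefore a function regular on $S$ belongs to this ring exactly when its jet lies in $H_0$.

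The right side of the lemma is thus the space of sections of $\mathcal O_Y(D)\cong\mathcal O_Y(b-1,v)$. By the Künneth formula, $H^1(\mathbb P^1\times\mathbb P^1,\mathcal O(-1,v-a))=0$, so every section extends to the surface. Writing $t_j$ and $t'_m$ for the shift parameters, the sections are the functions
$$\frac{F(g,h)}{\prod_j(1+t_jg)\prod_m(1+t'_mh)},\qquad F\text{ of bidegree at most }(b-1,v).$$
The $t_j$ are distinct, and so are the $t'_m$. Partial fractions in each variable give the left side. ∎

### 5.3 Proof of Proposition 1

*Step 1: shifts.* A small shift multiplies $\Pi$ by a function whose jet is invertible in $H$. It also preserves the hypotheses, since spanning $H$ is an open condition. Shift the leaders in order, and then the other units one at a time. By avoiding finitely many values for each shift, we can arrange that:

- all poles of the channels are simple, distinct and outside $S$;
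- $\gamma_i/\eta_i$ is nonzero on the pole set $Z_i$ of $\eta_i$;
- $\gamma_i$ is nonzero on the pole set $D_i$ of block $i$;
- $h$ is finite and injective on the poles of each follower.

Let $D_h$ be the pole set of the collectors. The function $f=P/\Pi$ has at most simple poles, and $[f]\in H$. We show that it lies in the complex span $\mathcal M$ of the functions $h_m\phi$.

*Step 2: followers.* Let $\xi$ be a follower with pole set $Z$. The span of $h_0,\dots,h_v$ consists of the functions $F(h)/\prod_m(1+t'_mh)$ with $\deg F\le v$. Since $|Z|\le d$ and $h$ is injective on $Z$, a member $\beta$ of this span can take any prescribed values on $Z$.

Choose $\beta$ so that $f-\xi\beta$ is regular on $Z$. The function $\xi\beta$ lies in $\mathcal M\cap\mathcal L(Z\cup D_h)$, and its jet lies in $H$. Repeating this for each follower leaves a function $f_r$ with no poles at the followers' poles and with jet in $H$. Write
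$$[f_r]=\sum_{i=0}^r[\gamma_i]\theta_i,\qquad\theta_i\in H_0.$$

*Step 3: leaders.* Put $Z_0=\emptyset$. Suppose that, for some $i\ge1$,
$$f_i\in\mathcal L\Big(D_h\cup\bigcup_{j\le i}(D_j\cup Z_j)\Big),\qquad [f_i]=\sum_{j\le i}[\gamma_j]\theta_j. \tag{7}$$
This holds for $i=r$. We seek $\psi\in\mathcal L(D_i\cup D_h)$ such that $[\psi]=\theta_i$ and $f_i-\gamma_i\psi$ is regular on $D_i\cup Z_i$.

The function $\gamma_i$ is finite and nonzero on $D_i$, and it has a simple pole at each point of $Z_i$. The requirements therefore prescribe the jet of $\psi$, its residues on $D_i$, and its values on $Z_i$. These are at most $e+|D_i|+d$ Hermite conditions on a numerator of degree at most $|D_i|+bv$. They can be met, because
$$e+d\le2d(b-1)+d\le bv.$$
By Lemma 2, $\gamma_i\psi\in\mathcal M$. Since $\gamma_i\in\mathcal L(Z_1\cup\dots\cup Z_i)$, the function $f_{i-1}=f_i-\gamma_i\psi$ satisfies (7) with $i-1$ in place of $i$.

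At the end, $f_0\in\mathcal L(D_0\cup D_h)$ and $[f_0]\in H_0$. Lemma 2 gives $f_0\in\mathcal M$, and hence $f\in\mathcal M$.

*Step 4: the gain.* The function $f$ and all the $h_m\phi$ are real, so the coefficients $X_{m\phi}$ may be taken real. Every $h_m\phi$ other than the constant $1$ vanishes at $\infty$, while $f(\infty)=1$. Hence $X_{01}=1$, and (4) gives $P_K=P$. ∎

### 5.4 Proof of Lemma 3

Since $z$ is a rational function of the entries of $G$, the map $G$ is finite-valued and injective outside a finite set. Choose a fiber $Z$ of $\xi$ that has no multiple points and avoids this set. For generic $\mathbf b$ and $\mathbf c$, the function $\mathbf c^\top G\mathbf b$ is injective on $Z$. The same therefore holds for a generic channel $h=\mathbf c^\top(I+GK)^{-1}G\mathbf b$.

By Lüroth's theorem, $\mathbb C(\xi,h)=\mathbb C(\psi)$ for some $\psi$. The set $Z$ is a union of fibers of $\psi$ without multiple points, and $h$ is constant on each of them. Hence $\deg\psi=1$. ∎

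### 5.5 Proof of Lemma 4

Let a unit have transfer matrix $G_u$. The ratio in (a) is $\det(I+G_uK)$. Its jet lies in $H$, and it does not vanish on $S$, so its jet is invertible in $H$. Cramer's rule then shows that the channel $\mathbf c^\top(I+G_uK)^{-1}G_u\mathbf b$ has its jet in $H$. In particular, $H_0\subset H$.

For (b), call a channel of $\mathcal S_0$ *admissible* if it has no pole in $S$. Admissible parameters are generic. Letting $K\to0$ shows that the span of the admissible jets contains every $[\mathbf c^\top G\mathbf b]$. These jets therefore generate the algebra $H$.

For $\mu\in g(S)$, put $Q_\mu=H/([g]-\mu)H$. Its dimension equals that of the kernel of multiplication by $[g]-\mu$ on $H$. This is at most the dimension of the kernel on $\mathcal J$, so
$$\dim Q_\mu\le\sum_{s\in S}\min\{e_s,\operatorname{ord}_s(g-\mu)\}\le a.$$

We choose the $\gamma_i$ inductively so that, for every $\mu$, the span $V_\mu$ of $\gamma_0,\dots,\gamma_i$ in $Q_\mu$ has dimension $\min\{i+1,\dim Q_\mu\}$. This holds for $i=0$.

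If $V_\mu\ne Q_\mu$, then $V_\mu$ is not an ideal, since it contains $1$. So $\eta\gamma_j\notin V_\mu$ for some admissible $\eta$ and some $j\le i$. The condition $\gamma_{i+1}\notin V_\mu$ is therefore generic in the parameters of $\eta_{i+1}$ and the $\omega_{i+1,j}$. One real choice works for all the finitely many such $\mu$, and it can be made with $\gamma_{i+1}\ne0$.

Consider the finite-dimensional module $M=H/\sum_{i<a}\mathbb C[g]\,[\gamma_i]$. The operator $[g]-\mu$ is surjective on $M$ for every $\mu\in g(S)$. These are all the possible eigenvalues of $[g]$, so $M=0$. ∎

### 5.6 Proof of Lemma 5

Both cases follow from one dimension count. Suppose that, for each divisor $Z$ of degree $q\in\{2,3\}$, the parameters for which a pair of functions is constant on $Z$ have codimension at least $2q-2$. Divisors of degree $q$ form a variety of dimension $q$. A generic pair is then constant on no divisor of degree three, and on only finitely many of degree two. By Lüroth's theorem, the latter property makes it a generating pair. Adding constants to the functions affects none of this.

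*Case (a).* Let $\xi_l$ be the $(1,1)$ entry of $G_l$. Up to additive constants, these are independent generic rational functions of degrees $d_l$. Taking a given value along $Z$ imposes $q$ conditions, and the value is free. Being constant on $Z$ therefore has codimension $q-1$ if $d_l\ge q$, and is impossible otherwise. For a pair, the codimension is at least $2q-2$.

*Case (b).* Transposing a system does not change its set of channels, so assume $p_1\ge2$. Let $W$ be spanned by $\chi_1$ and the numerators of two entries in the first column of $G_1$. If $f,\tilde f\in W$ are real and coprime, and $\deg f=d$, then $\tilde f/f$ is a channel plus a constant. Indeed, a gain turns the denominator into a multiple of $f$, and $\tilde f$ minus a multiple of $f$ is a combination of the two numerators.

A generic basis $f_0,f_1,f_2$ of $W$, for a generic agent, is a generic triple of polynomials of degree at most $d$. Up to additive constants, define
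$$(g,h)=\Psi[f_0:f_1:f_2],\qquad \Psi[x_0:x_1:x_2]=\Big(\frac{x_1}{x_0},\ \frac{x_0}{x_2}+\frac{x_1}{x_0+x_2}\Big).$$
Then $g$ is a channel of one copy. The function $h$ has degree $2d$ and is a channel of two copies in parallel. The map $\Psi:\mathbb P^2\dashrightarrow\mathbb P^1\times\mathbb P^1$ is defined outside finitely many points, which the curve $[f_0:f_1:f_2]$ generically avoids.

The fibers of the first component of $\Psi$ are lines. On the line $[1:t:w]$, the second component is $1/w+t/(1+w)$. On the line $x_0=0$, it is $x_1/x_2$. It is thus nonconstant and of degree at most two on each of these lines. Hence every scheme-theoretic fiber of $\Psi$ has length at most two. By generic smoothness, the nonreduced fibers form a family of dimension at most one.

Regard $Z$ as a scheme of length $q$. The maps $Z\to\mathbb P^2$ form a variety of dimension $2q$. There are finitely many maps from $Z$ into a reduced fiber. A map into a nonreduced fiber is a function on $Z$ whose square is zero, and for $q\le3$ these form a space of dimension at most one. The maps that land in some fiber therefore form a set of dimension at most two.

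Since $d\ge2$, restriction of triples of polynomials to $Z$ is a linear surjection. The required codimension is thus at least $2q-2$. ∎

### 5.7 Proof of Theorem 3

Take $E,S,\mathcal J,H$ and the local feedback from the proof of Theorem 2. If $E=0$, take $m=0$. Then (iii) says that $\Omega$ is nonempty, and (6) gives the result. So assume $e>0$.

*Conservation laws.* The group of units $\mathcal J^\times$ is the complement of finitely many complex hyperplanes, and $H^\times=H\cap\mathcal J^\times$ is closed in it. Hence $\Gamma=\mathcal J^\times/H^\times$ is a connected abelian Lie group, which we write additively. It has the form $\mathbb T\times\mathbb R^m$, with $\mathbb T$ a compact torus and $m\le2e\le4d^2$. Let $\pi$ be the projection to $\mathbb R^m$.

Fix $z_0\in\mathbb C\setminus S$. For $\lambda\in\mathbb C\setminus S$, let $j(\lambda)\in\Gamma$ be the class of $[(z-\lambda)/(z-z_0)]$. Define
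$$\Lambda=\pi\circ j,\qquad\tau_l=\sum_{\chi_l(\lambda)=0}j(\lambda),\qquad c_l=\pi(\tau_l).$$
Locally, $j$ is the class of the exponential of a holomorphic map into $\mathcal J$. The composition of the exponential with $\pi$ is real linear, so $\Lambda$ is harmonic.

For a complex monic $Q$ of degree $\deg\chi^{\mathbf n}$ without roots in $S$, the definitions give
$$[Q/\chi^{\mathbf n}]\in H\iff\sum_{Q(\lambda)=0}j(\lambda)=\sum_ln_l\tau_l. \tag{8}$$
The inclusion $\subset$ in (6) holds for every $\mathbf n$, so (5) follows.

*Openness.* Let $U\subset\mathbb C\setminus S$ be nonempty and open. The polynomials of degree $e$ with all roots in $U$ form an open subset of the polynomials of degree at most $e$. The linear map $Q\mapsto[Q/(z-z_0)^e]$ is onto $\mathcal J$, and nonzero scalars lie in $H^\times$. Hence the set
$$O(U)=\{j(\lambda_1)+\dots+j(\lambda_e):\lambda_i\in U\}$$
is open in $\Gamma$.

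It follows that no nonzero linear combination of the components of $\Lambda$ is constant on an open set. By the maximum principle, none attains its supremum on $\Omega\setminus S$. Every point of $\Lambda(\Omega\setminus S)$ is therefore interior to its convex hull $\mathcal C$, and so $\mathcal C$ is open.

*(i) implies (iii).* Gains with no closed-loop pole in $S$ are generic, since $K=0$ is one. As $\Omega$ is open, we may perturb the given gain to be of this kind. Dividing (5) by the number of poles gives $c(\alpha)\in\mathcal C$.

*(iii) implies (ii).* Since $\mathcal C$ is open, there is a finite set $F\subset\Omega\setminus S$ with $c(\alpha)$ in the interior of $\operatorname{conv}\Lambda(F)$. By rounding convex weights, there is an $R$ such that, for every positive integer $M'$, each point of $M'\operatorname{conv}\Lambda(F)$ is within $R$ of a sum of $M'$ elements of $\Lambda(F)$.

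The set $O=O(\Omega\setminus S)$ contains the image of a ball in the Lie algebra of $\Gamma$. For some $t$, the $t$-fold sum $O+\dots+O$ therefore contains $\mathbb T\times\bar B(w,R)$, where $\bar B(w,R)$ is a closed ball in $\mathbb R^m$. Fix $t$ and $w$, and put $M=N\sum_l\alpha_ld_l$. For large $N$,
$$\frac{Mc(\alpha)-w}{M-te}\in\operatorname{conv}\Lambda(F).$$
We can thus choose $M-te$ points $\lambda_i\in F$, with repetitions, such that
$$N\sum_l\alpha_l\tau_l-\sum_ij(\lambda_i)\in\mathbb T\times\bar B(w,R).$$
This difference is a sum of $te$ further values of $j$ on $\Omega\setminus S$.

Let $Q$ be the monic polynomial with these $M$ roots. By (8), $[Q/\chi^{N\alpha}]\in H$. Since $E$ and $G$ are real, the same holds for $Q^*(z)=\overline{Q(\bar z)}$. The real polynomial $QQ^*$ has all its roots in $\Omega$, and by (6) it lies in $\mathcal P(2N\alpha)$ for large $N$.

Finally, (ii) trivially implies (i). ∎

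## 6 Examples

**Sharing can make stabilization impossible.** Let $L=1$ and
$$G(z)=\frac{(1,\ z^2)^\top}{z^3+Mz},\qquad M>3.$$
Every closed-loop polynomial of one agent has $z$-coefficient $M$. For a monic cubic with roots in the closed unit disc, this coefficient has modulus at most $3$. Hence no shared policy is stable.

Two uncoupled agents can instead use
$$u^1=-y^2_2,\qquad u^2=-M^2y^1_1-2My^1_2.$$
The closed-loop polynomial is $(z^3+Mz)^2-z^2(M^2+2Mz^2)=z^6$, so the policy is deadbeat.

The failure of sharing is robust. The polynomials assignable to one agent form an affine plane that varies continuously with the agent, and the set they must meet is compact. By Theorem 1, there is thus a set of systems of positive measure on which every shared policy has infinite cost, while any population of at least $24$ agents admits arbitrary pole placement.

**Mean-field coupling can be essential.** Fix $|\rho|>27$. Let $\chi,\nu_1,\nu_2$ be a basis of the polynomials $f$ of degree at most three with $f(2)=\rho f(-2)$. Choose it with $\chi$ a monic cubic, $\chi(\pm2)\ne0$ and $\deg\nu_i\le2$.

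For $G=(\nu_1,\nu_2)^\top/\chi$ we have $G(2)=G(-2)$. Hence $n$ uncoupled agents always satisfy $P_K(2)=\rho^nP_K(-2)$. A stable polynomial of degree $3n$ has $|P(2)|<27^n|P(-2)|$, so no uncoupled population can be stabilized.

This failure is also robust. By Hermite interpolation and the inverse function theorem, the functionals $f\mapsto f(s)-\rho'f(s')$, with $(s,s',\rho')$ near $(2,-2,\rho)$, fill an open set up to scale. Nearby agents therefore obey a nearby conservation law. Yet by Theorem 1, for almost all of these agents, almost every mean-field coupling, however weak, makes all poles assignable once there are $24$ agents.
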